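# Regression Trees Find Their Own Axes

Claude

*Autonomous unpublished manuscript*

## Abstract

The sibling means of a regression tree yield an estimate of the gradient, and hence of the active subspace matrix (Wycoff, 2025). These estimates converge slowly, and the observed benefit of rotating the features by them has been unexplained. We show that the rotation corrects its own errors when it is repeated on the same data. Under Gaussian inputs, trees whose depth does not grow with the sample size $N$ then estimate the active subspace matrix to any fixed *relative* accuracy in every direction, up to an additive term of order $1/N$. No condition on rank or spectral gaps is needed. In particular, the index space of every multi-index function with a square-integrable gradient is recovered at rate $N^{-1/2}$. Offering each tree a bounded number of features makes the required sample size polynomial in the dimension. Finally, for almost every smooth link of $k$ indices, the same iteration with ordinary greedy CART predicts at rate $N^{-1/(k+2)}$ and estimates gradients at rate $N^{-1/(k+4)}$ at most points, up to factors polynomial in the dimension and $\log N$. Without rotation, exponentially many leaves can be necessary.

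## 1 Introduction

Regression trees do well when the response depends on a few features, and badly when it depends on a few linear combinations of many features. Wycoff (2025) suggested letting the tree find these combinations itself. A scaled difference of sibling means estimates a partial derivative of the regression function $f$. The resulting gradients estimate the active subspace matrix
$$C=\mathbb E\,\nabla f(x)\nabla f(x)^\top,$$
and a second tree is fit after rotating the features by this estimate. In experiments the rotation often improved prediction.

The accompanying theory does not account for this. It covers trees that ignore the response, gives a gradient error of $O_P(P/\log N)$ at depth $P\log\log N$ in dimension $P$, and says nothing about the rotated tree. It also suggests that high dimensions require prohibitively deep trees.

We show that accurate gradients are unnecessary. The bias of a tree's $j$th partial derivative is proportional to the size of *that* derivative. A rotation that makes some derivatives small therefore makes their errors small, and this improves the next rotation. Our contributions are the following.

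1. Iterating the rotation with trees of bounded depth estimates $C$ multiplicatively, down to the optimal level $1/N$ (Theorem 4.1). An inconsistent gradient estimator thus gives a root-$N$ consistent subspace estimator.
2. For multi-index functions, rotating a few features at a time needs only polynomially many samples in $P$ (Theorem 4.2).
3. The iteration also works with CART, with no forced splits or sample splitting. The intrinsic dimension then replaces $P$ in the exponents for both prediction and gradient estimation (Theorem 4.3).

Section 2 reviews earlier work and Section 3 defines the procedure. Section 4 states the results, Section 5 gives examples, and Section 6 discusses scope. The Appendix contains the assumptions and proofs.

## 2 Background

### 2.1 Convergence of Regression Trees

Polynomial rates for CART (Breiman et al., 1984) are known under the sufficient impurity decrease condition (Chi et al., 2022; Mazumder and Wang, 2023). Under this and further conditions, Xu, Cai and Tan (2026) obtain pointwise rates that adapt to sparsity in the original coordinates. We borrow their strategy of stopping above the noise level, so that every executed split is nearly optimal for the population. We do not assume sufficient impurity decrease.

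Lower bounds for axis-aligned trees appear in Tan, Agarwal and Yu (2022) and O'Reilly (2024). Guarantees for oblique trees involve optimizing over directions at each node (Cattaneo, Chandak and Klusowski, 2024) or being supplied with good directions (O'Reilly, 2024).

### 2.2 Gradient-based Dimension Reduction

Plug-in estimates of $C$ from function values come with additive error bounds at nonparametric rates (Trivedi et al., 2014). The closest tree method to ours is that of Baptista, O'Reilly and Xie (2024), who alternate between a Mondrian forest and an estimate of $C$. They prove the rate $N^{-3/(4P+12)}$ for $C$ and analyze one iteration. Zhu et al. (2026) study the corresponding step for kernel regression.

Other methods estimate an exact index space at rate $N^{-1/2}$. Hristache et al. (2001) do so for $k\le3$, and the idea of alternately improving a subspace and a gradient estimate is already present there. Yuan et al. (2023) allow any $k$ when the design density is known, using a smoothed surrogate for $C$. For Gaussian inputs, Damian, Lee and Bruna (2025) obtain the sharp power of $P$ by a tensor method. We do not improve on that power. To our knowledge, the multiplicative guarantee for $C$ itself is new for estimation from noisy function values, and the parametric rate and polynomial sample size are new for trees.

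### 2.3 Relative Accuracy in Linear Algebra

Our iteration behaves like Jacobi's eigenvalue method. The invariant we track is a form of the scaled condition number of Demmel and Veselić (1992). Shrinking a ridge term geometrically is a device from spectral sparsification (Kapralov et al., 2014).

## 3 Iterated Rotation of Regression Trees

We observe $N\ge3$ independent copies of $(x,y)$, where $x$ is standard Gaussian in $\mathbb R^P$ and $\mathbb E[y\mid x]=f(x)$. We use Gaussian inputs, rather than the cube of Wycoff (2025), because their coordinates stay independent after rotation. Standard Gaussian measure in any dimension is $\mu$, the $L^2$ norm is $\|\cdot\|$, and the Euclidean norm is $|\cdot|$.

### 3.1 Trees and Their Gradients

We consider two rules for growing a tree on $m$ features.

- The **median tree with $q$ cycles** splits the features in turn at their sample medians, to depth $mq$. This is the tree analyzed by Wycoff (2025).
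- **CART($\tau$)** takes the split that most reduces the sum of squared residuals. A node becomes a leaf when that reduction is below $N\tau$.

Suppose a node has width $w$ along its split feature, and its children have sample means $\bar y_l$ and $\bar y_r$. Set
$$\gamma=\frac{2(\bar y_r-\bar y_l)}{w},$$
with $\gamma=0$ if $w=\infty$. Let $G_j$, at a given point, be the $\gamma$ of the deepest node that contains the point and splits feature $j$, or zero if there is none. Then $G$ is Wycoff's tree-based gradient estimator, and $\hat C=\int GG^\top d\mu$ is the tree-based active subspace (TBAS) matrix.

### 3.2 Rotation

> **Algorithm 1.** Start from an orthonormal basis $v_1,\dots,v_P$ and fix $m\le P$. Repeat the following *sweep* $T$ times.
>
> For $i=m,\dots,P$:
> 1. Fit a tree to the $m$ features $v_j^\top x$, $j\in\{1,\dots,m-1,i\}$, and compute $\hat C$.
> 2. Replace these $m$ directions by orthonormal eigenvectors of $\hat C$, viewed as vectors of $\mathbb R^P$, in decreasing order of eigenvalue.

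Every tree uses the whole sample, and ties are broken arbitrarily. When $m=P$, a sweep is one tree followed by one TBAS rotation. We keep the null directions and omit the scaling by eigenvalues, to which trees are insensitive. When $m<P$, each tree sees a subset of the features, as in Ho (1998).

## 4 Asymptotic Analysis

Let $\omega(M)\to0$ as $M\to\infty$. We say that $f$ has **modulus $\omega$** if, for every $v$ and $M\ge1$, some function $\psi$ satisfies
$$\sup|\psi|+\operatorname{Lip}(\psi)\le M\|\partial_vf\|,\qquad \|\partial_vf-\psi\|\le\omega(M)\|\partial_vf\|.$$

Bounded Lipschitz functions are dense in $L^2(\mu)$, so a modulus exists whenever the normalized directional derivatives lie in a compact set. Thus every $f$ with $\|\nabla f\|<\infty$ has one. For given $P$ and $L$, all $f$ with $\mathbb E(\nabla^2f)^2\preceq LC$ share one, since $H^1(\mu)$ embeds compactly in $L^2(\mu)$. For $L\ge1$ this class contains all quadratics, and so realizes every possible $C$.

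**Theorem 4.1.** *Fix $P$, $\omega$ and $\epsilon\in(0,1/3]$. There are constants $q_0,K$ such that the following holds under Assumption 0, for every $f$ with modulus $\omega$. Let $q\ge q_0$, $T\ge1$, $\alpha\in(0,1)$ and $\alpha\sqrt N\ge K3^{Pq}$. Run Algorithm 1 from any basis, with $m=P$ and median trees of $q$ cycles. With probability at least $1-\alpha$, the last TBAS matrix, written in the original coordinates, satisfies*
$$(1-\epsilon)^2(C+t^2I)\preceq\hat C+t^2I\preceq(1+\epsilon)^2(C+t^2I),\qquad t=2^{-T}\|\nabla f\|+\frac{K\,27^{Pq}\|y\|}{\alpha\sqrt N}.$$

For fixed $q$ and $T\ge\log_2N$, we have $t^2=O(1/N)$. Letting $q$ grow like $\log\log N$ removes the need to know $q_0$ and costs only logarithmic factors.

Let $\lambda_1\ge\dots\ge\lambda_P$ be the eigenvalues of $C$. The theorem and the Gaussian Poincaré inequality give, for all $k$ at once,
$$\big\|f-\mathbb E[f\mid v_1^\top x,\dots,v_k^\top x]\big\|^2\le\sum_{j>k}\|\partial_{v_j}f\|^2\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2\sum_{j>k}\lambda_j+3Pt^2. \tag{1}$$
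This nearly matches the classical bound for the *true* active subspace (Constantine, Dow and Wang, 2014).

Now suppose $f(x)=g(B^\top x)$, where $B$ has $k$ orthonormal columns and $\lambda_k>0$. We measure the error of the learned directions by
$$\operatorname{dist}=\Big(\sum_{j>k}|B^\top v_j|^2\Big)^{1/2},$$
the Frobenius sine distance between $\operatorname{span}(v_1,\dots,v_k)$ and the index space. By (1), $\operatorname{dist}^2\le3Pt^2/\lambda_k$, so the rate is $N^{-1/2}$.

These constants are exponential in $P$. The next two theorems remove that dependence. In both, the initial basis is uniformly random, $T=\lceil\log N\rceil$, and $K$ depends only on $g$, $m$ and the noise level. The algorithm needs $m>k$ but does not need to know $k$.

**Theorem 4.2.** *Let Assumptions 0 and 1 hold, and let $g$ have a modulus $\omega(M)=LM^{-\beta}$ with $\beta>0$. There is a constant $K$ such that, if $\Lambda\ge KP\log N$ and $q\ge K\log\Lambda$, Algorithm 1 with median trees of $q$ cycles satisfies*
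$$\operatorname{dist}\le\Lambda^K27^{mq}N^{-1/2}$$
*with probability at least $1-1/\Lambda$.*

The smallest allowed $\Lambda$ and $q$ give $\operatorname{dist}\le(P\log N)^{O(1)}N^{-1/2}$. By truncation and mollification, the condition on $g$ holds for every $C^2$ link with polynomially bounded derivatives and for every finite ReLU network.

Greedy trees are harder to analyze, because they decide for themselves which features to refine. Assumption 2 asks that averaging $g$ over a box not erase its variation along a line. It holds for almost every smooth link (Proposition 5.1).

**Theorem 4.3.** *Under Assumptions 0, 1 and 2 there is a constant $K$ such that the following holds whenever $\Lambda\ge KP\log N$ and $\tau\ge\Lambda^K/N$. Run Algorithm 1 with CART($\tau$), and then fit one more CART($\tau$) to the first $m$ features. Call its prediction $\hat f$ and its gradient estimate $\tilde\nabla f=\sum_{j\le m}G_jv_j$. With probability at least $1-1/\Lambda$,*
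$$\operatorname{dist}\le\Lambda^K\tau^{1/(k+2)},$$
*and for all $x$ outside a set of $\mu$-measure at most $1/\Lambda$,*
$$|\hat f(x)-f(x)|\le\Lambda^K\tau^{1/(k+2)},\qquad |\tilde\nabla f(x)-\nabla f(x)|\le\Lambda^K\big(\tau^{1/(k+2)}+(N\tau)^{-1/2}\big).$$

Up to powers of $\Lambda$, the choice $\tau=\Lambda^K/N$ gives prediction error $N^{-1/(k+2)}$. The choice $\tau=N^{-(k+2)/(k+4)}$, allowed once $N$ exceeds a power of $\Lambda$, gives gradient error $N^{-1/(k+4)}$. These are the classical exponents for Lipschitz functions and for gradients of twice differentiable functions in dimension $k$ (Stone, 1980).

## 5 Examples

### 5.1 Links that CART Can Learn

The condition on marginals in Assumption 2 holds if, for some $r$, $|\partial_u^rg(z)|$ is bounded away from zero over all $z$ and unit $u$. Indeed, its sign is then constant in $z$, so averaging preserves the bound. This covers single-index links with $g'\ge c>0$, smooth strongly convex links, and every nonconstant univariate polynomial. The condition is also prevalent in the sense of Hunt, Sauer and Yorke (1992).

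**Proposition 5.1.** *Let $g_0$ be smooth, with all derivatives of polynomial growth, and let $r>(k+2)(k+m)$. For Lebesgue-almost every polynomial $g_1$ of degree at most $r$, the link $g_0+g_1$ meets the conditions of Assumption 2.*

### 5.2 Rotation Is Necessary

The following bound is in the spirit of Tan, Agarwal and Yu (2022).

**Proposition 5.2.** *Let $f(x)=P^{-1/2}\sum_jx_j$. If $\hat f$ is constant on each of $n$ axis-parallel boxes partitioning $\mathbb R^P$, then $\mu\{|\hat f-f|\le t\}\le3tn^{1/P}$ for all $t>0$.*

Any unrotated tree therefore needs $2^P$ leaves to achieve error $1/12$ on half of the space. Theorem 4.3 achieves this with polynomially many samples.

### 5.3 Iteration Is Necessary

Take $f(x)=a^\top x$ and one median tree with a fixed $q\ge3$. As $N\to\infty$, the thresholds converge to Gaussian quantiles and $G_j\to a_j\kappa(x_j)$. Here $\kappa$ is a step function, positive in the center and zero in the tails. Hence
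$$\hat C\to(\mathbb E\kappa)^2aa^\top+\operatorname{Var}(\kappa)\operatorname{diag}(a_j^2).$$
The vector $a$ is not an eigenvector of this limit unless its nonzero entries have equal magnitude. A single rotation is thus inconsistent at every fixed depth.

### 5.4 The Level $1/N$ Is Optimal

With standard Gaussian noise, the samples generated by $f=0$ and $f=N^{-1/2}x_1$ have Kullback–Leibler divergence $1/2$. Their values of $C_{11}$ are $0$ and $1/N$. So for small $\alpha$, no estimator satisfies Theorem 4.1 with $t=o(N^{-1/2})$.

## 6 Discussion

**Summary:** Repeating the TBAS rotation turns rough gradients into a multiplicative estimate of the active subspace matrix. On multi-index models it removes the curse of dimensionality from both median trees and greedy CART.

**Limitations:** The proofs use Gaussian inputs throughout. The powers of $P$ depend on $g$ and $m$, and we have not optimized them. The CART bounds hold outside a small set rather than in mean square, and Assumption 2 excludes some links, such as $z_1+z_2z_3$. We report no numerical experiments.

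**Conclusions:** The worst-case accuracy of a tree's gradient understates its value for dimension reduction. What matters is that each component's error scales with that component.

**Future Work:** With dependent features, a split along an irrelevant direction can leave a nonzero derivative estimate, so other designs will need a correction. It is also open whether CART needs only polynomially many samples when every tree sees all $P$ features.

## Appendix A: Proofs

**Assumption 0.** The observations are independent copies of $(x,y)$, with $x\sim\mu$, $\mathbb E[y\mid x]=f(x)$ and $\|y\|<\infty$. The function $f$ has a weak gradient in $L^2(\mu)$.

**Assumption 1.** $f(x)=g(B^\top x)$ with $B^\top B=I_k$ and $k<m\le P$, and $\|\partial_ug\|>0$ for all $u\ne0$.

For $R\ge2$, let $\mathcal W_R$ be the set of random vectors $W=\Sigma Z_0+\sum_{j=1}^mb_jU_j$ in $\mathbb R^k$ of the following kind. The matrix $\Sigma$ has operator norm at most $1$, and $|b_j|\le1$. The vector $Z_0$ is standard Gaussian, each $U_j$ is a standard Gaussian conditioned on a subinterval of $[-R,R]$, and these variables are independent.

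**Assumption 2.** The noise $y-f(x)$ is sub-Gaussian. There are integers $r,r'\ge1$ such that $g\in C^{r+1}$, its derivatives up to that order have polynomial growth, and
$$\max_{1\le l\le r}\big|\mathbb E\,\partial_u^lg(z+W)\big|\ge R^{-r'}\quad\text{for all }R\ge2,\ |u|=1,\ |z|\le R,\ W\in\mathcal W_R.$$

The constant $K$ may change from line to line. We write $P_N$ for the empirical measure, $\phi$ for the standard normal density, and $\phi_I$ for that density conditioned on an interval $I$.

### A.1 One Rotation

Write $C_t=C+t^2I$, and let $\operatorname{diag}$ denote the diagonal part of a matrix.

**Lemma A.1.** *Let $G,H$ be square-integrable random vectors in $\mathbb R^m$, with $C=\mathbb EHH^\top$ and $\hat C=\mathbb EGG^\top$. Suppose that*
$$\operatorname{diag}(C_t)\preceq\Theta C_t,\qquad\|G_j-H_j\|\le\rho(\|H_j\|+t)\ \text{ for all }j,$$
*and that $\rho\sqrt{2m\Theta}\le\epsilon\theta$, where $\epsilon\le1/3$ and $0<\theta\le1$. Then:*

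1. *$(1-\epsilon)^2C_{\theta t}\preceq\hat C_{\theta t}\preceq(1+\epsilon)^2C_{\theta t}$.*
2. *In any orthonormal eigenbasis of $\hat C$, $\operatorname{diag}(C_{\theta t})\preceq4C_{\theta t}$.*
3. *If $C$ has rank at most $k$, each unit eigenvector $c$ of $\hat C$ after the first $k$ has $c^\top Cc\le3\theta^2t^2$.*

*Proof.* For any $c\in\mathbb R^m$, the triangle and Cauchy–Schwarz inequalities give
$$\|c^\top(G-H)\|\le\rho\sqrt{2m\,c^\top\operatorname{diag}(C_t)c}\le\epsilon\theta\sqrt{c^\top C_tc}\le\epsilon\sqrt{c^\top C_{\theta t}c}.$$
Since $s\mapsto(s^2+\theta^2t^2|c|^2)^{1/2}$ is 1-Lipschitz, part 1 follows.

In an eigenbasis $\hat C$ is diagonal, so $\operatorname{diag}(C_{\theta t})\preceq(1-\epsilon)^{-2}\hat C_{\theta t}\preceq4C_{\theta t}$. This is part 2.

Finally, the $j$th eigenvector $c$ satisfies
$$c^\top C_{\theta t}c\le(1-\epsilon)^{-2}\lambda_j(\hat C_{\theta t})\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2\big(\lambda_j(C)+\theta^2t^2\big).$$
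This gives part 3. The same computation gives the second inequality in (1). ∎

### A.2 One Split

Relabel the directions offered to a tree as $v_1,\dots,v_m$, the columns of $V$. Put $\xi=V^\top x$ and $F(\xi)=\mathbb E[y\mid\xi]$. Since $x-V\xi$ is independent of $\xi$,
$$\partial_jF=\mathbb E[\partial_{v_j}f\mid\xi].$$
Population quantities are computed with $V$ and the tree held fixed. Our concentration events are uniform over $V$, which is why the data can be reused.

For a box $A\subset\mathbb R^m$, write $F_A=\mathbb E[F\mid A]$. Suppose $A$ is split along feature $j$ into $A_l$ and $A_r$. Let $I$ be its $j$th side and $w$ the length of $I$, and set
$$p=\frac{\mu(A_l)}{\mu(A)},\qquad D=F_{A_r}-F_{A_l},\qquad\bar F(t)=\mathbb E[F\mid A,\ \xi_j=t].$$
Because $\mu$ is a product measure, $\bar F'(t)=\mathbb E[\partial_jF\mid A,\ \xi_j=t]$.

**Lemma A.2.** *If $w<\infty$, then $D=\int_I\bar F'J$ for a function $J$, independent of $F$, with*
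$$0\le J\le\frac{w\phi_I}{\min(p,1-p)},\qquad\ell:=\int_IJ\le w.$$
*If $I\subset[-R,R]$, then $|2\ell/w-1|\le KRw$ for an absolute constant $K$.*

*Proof.* Let $U_l,U_r$ be independent draws of $\xi_j$ from the two children. Then $D=\mathbb E[\bar F(U_r)-\bar F(U_l)]$, so we take $J(t)=\Pr(U_l<t<U_r)$. This gives $\ell=\mathbb EU_r-\mathbb EU_l\le w$.

We have $J(t)\le p^{-1}\int_{s<t}\phi_I$ and $J(t)\le(1-p)^{-1}\int_{s>t}\phi_I$. By unimodality, one of these two integrals is at most $w\phi_I(t)$.

The last claim is trivial if $Rw\ge1$. Otherwise $\phi$ varies by a factor of at most $e^{Rw}$ on $I$. Each child's mean is then within $KRw^2$ of its midpoint, and the midpoints are $w/2$ apart. ∎

### A.3 Median Trees and Theorem 4.1

For a class of sets of VC dimension $d_0$ and a square-integrable variable $Y$,
$$\mathbb E\sup_A|P_N(Y1_A)-\mathbb EY1_A|\le K\|Y\|\sqrt{d_0/N}$$
(van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Intersections of $2m$ half-spaces in $\mathbb R^P$ have VC dimension at most $K_mP$ (Blumer et al., 1989). By Markov's inequality, with probability at least $1-\alpha$, every box $A$ in every $V$ satisfies
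$$|P_N(A)-\mu(A)|\le\nu,\qquad|P_N(y1_A)-\mathbb Ey1_A|\le\nu\|y\|,\qquad\nu=\frac{K_m}{\alpha}\sqrt{\frac PN}. \tag{2}$$

**Lemma A.3.** *Suppose $f$ has modulus $\omega$ and (2) holds with $\nu\le3^{-mq-1}$. For every $V$, the median tree with $q$ cycles satisfies*
$$\|G_j-\partial_jF\|\le\rho_q\|\partial_{v_j}f\|+12\cdot27^{mq}\nu\|y\|,\qquad\rho_q=\inf_{M\ge1}\big\{7\omega(M)+K_mMe^{-q/15}\big\}.$$

*Proof.* We first bound the sampling error. By (2), each child of a node $A$ has measure at least $\mu(A)/2-3\nu/2$. By induction on the depth, every split has $p\in[1/3,2/3]$ and every node has $\mu(A)\ge3^{-mq}$.

It follows that $P_N(A)\ge2\mu(A)/3$ and $w\ge3^{-mq}$. Since $|F_A|\le\|y\|\mu(A)^{-1/2}$,
$$|\bar y_A-F_A|\le\frac{\nu\|y\|+\nu|F_A|}{P_N(A)}\le3\cdot3^{3mq/2}\nu\|y\|.$$
Thus each $\gamma$ is within $12\cdot27^{mq}\nu\|y\|$ of $2D/w$.

We turn to the bias. The nodes making the last split along $j$ partition $\mathbb R^m$. On such a node $A$, define
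$$\mathcal T\psi=\mathbb E[\kappa(\xi_j)\psi\mid A],\qquad\kappa=\frac{2J}{w\phi_I},$$
with $\kappa=0$ if $w=\infty$. By Lemma A.2, $\mathcal T\partial_jF=2D/w$ and $0\le\kappa\le6$. Hence $\mathcal T$ has norm at most $6$ on $L^2(\mu)$. We claim that
$$\sup|\psi|+\operatorname{Lip}(\psi)\le1\quad\Longrightarrow\quad\|\mathcal T\psi-\psi\|\le K_me^{-q/15}. \tag{3}$$

It suffices to treat large $q$. Each side of $A$ has Gaussian mass at most $\varsigma=(2/3)^{q-1}$. Put $R=\sqrt{\log(1/\varsigma)}$, so that $\phi\ge\sqrt\varsigma/3$ on $[-R,R]$. If $A$ contains a point $\xi\in[-R+1,R-1]^m$, all its sides therefore lie in $[-R,R]$ and have length at most $3\sqrt\varsigma$. At that point,
$$|\mathcal T\psi-\psi|\le6\operatorname{diam}(A)+|2\ell/w-1|\le K_mR\sqrt\varsigma.$$
The remaining points have measure at most $2me^{-(R-1)^2/2}$, and the error there is at most $7$. The $L^2$ error is thus at most $K_m\varsigma^{1/5}$, proving (3).

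Now take the approximation $\psi$ to $\partial_{v_j}f$ supplied by the modulus. Conditioning on $\xi$ increases neither its supremum, nor its Lipschitz constant, nor the approximation error. Apply (3) to $\mathbb E[\psi\mid\xi]$, and the bound $\|\mathcal T-\mathrm{Id}\|\le7$ to the remainder. ∎

*Proof of Theorem 4.1.* Here $m=P$, so $F$ is $f$ in the current coordinates. Put $\rho=\epsilon/(2\sqrt{8P})$, and choose $q_0$ so that $\rho_q\le\rho$ for $q\ge q_0$. Work on the event (2). The condition on $N$ ensures $\nu\le3^{-Pq-1}$. Define
$$t_i=\max\big\{2^{-i}\|\nabla f\|,\ 12\cdot27^{Pq}\nu\|y\|/\rho\big\}.$$

We show that $\operatorname{diag}(C_{t_i})\preceq4C_{t_i}$ in the basis reached after $i$ sweeps. This holds for $i=0$ because $t_0^2\ge\operatorname{tr}C$. If it holds for $i$, Lemma A.3 allows us to apply Lemma A.1 with $H=\nabla F$, $t=t_i$, $\Theta=4$ and $\theta=1/2$. Parts 1 and 2 then hold at level $t_i/2$. Both persist when the level is increased, and $t_{i+1}\ge t_i/2$.

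This completes the induction. Part 1 at the last sweep, with $t_T\le t$, is the theorem. ∎

### A.4 Sweeps and Theorem 4.2

From now on, $X\lesssim X'$ means $X\le\Lambda^KX'$, with $K$ depending only on $g$, $m$ and the noise level. We may assume that $\Lambda$ exceeds any such constant and that $PT\le\Lambda$.

For the offered directions, put $b_j=B^\top v_j$, $s_j=|b_j|\le1$ and $S=\sum_{j\le m}b_jb_j^\top\preceq I$. Call the directions **$\eta$-aligned** if
$$\sum_{j\le k}b_jb_j^\top\succeq\Lambda^{-7}I\qquad\text{and}\qquad s_j\le\eta\ \text{ for }k<j\le m.$$

With probability at least $1-1/(2\Lambda)$, the random initial basis satisfies
$$\sum_{j\le k}b_jb_j^\top\succeq\Lambda^{-6}I. \tag{4}$$
To see this, represent $B$ in that basis as $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ is a $P\times k$ standard Gaussian matrix. By Markov's inequality, its norm exceeds $\Lambda$ with probability at most $kP\Lambda^{-2}$. In its top $k\times k$ block, the distance from each row to the span of the others is distributed as $|N(0,1)|$. The least singular value of the block is therefore below $\Lambda^{-2}$ with probability at most $k^{3/2}\Lambda^{-2}$. These two bounds give (4).

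**Lemma A.4.** *Under Assumptions 0 and 1 there is a constant $a=a(g,m)>0$ with the following property. Let $1/N\le\eta_*\le1$. Suppose that, for all $\eta\in[\eta_*,1]$, every tree fit to $\eta$-aligned directions satisfies*
$$\|G_j-\partial_jF\|\le\Lambda^{-a}(s_j+\eta),\qquad j\le m. \tag{5}$$
*If (4) holds, then at the end of Algorithm 1 we have $|B^\top v_j|\le\eta_*$ for all $j>k$, and $v_1,\dots,v_m$ are $\eta_*$-aligned.*

*Proof.* Consider one step with $\eta$-aligned directions. Let $C^F=\mathbb E\nabla F\nabla F^\top$. Since $c^\top\nabla F=\mathbb E[\partial_ug(B^\top x)\mid\xi]$ with $u=\sum_jc_jb_j$, this matrix has rank at most $k$.

*The offered features retain enough signal.* Let $\mathcal P_l$ project onto polynomials of degree at most $l$ in $L^2(\mu)$. The kernels of $u\mapsto\mathcal P_l\partial_ug$ decrease to $\{0\}$, so one of them is trivial. Fix that $l$.

The canonical correlations $\sigma_1,\dots,\sigma_k$ of $B^\top x$ and $\xi$ are at least $\Lambda^{-7/2}$. In canonical coordinates, conditioning on $\xi$ sends the Hermite polynomial of multi-index $(n_i)$ to $\prod_i\sigma_i^{n_i}$ times the corresponding Hermite polynomial of $\xi$. By orthogonality, $\|c^\top\nabla F\|\ge\Lambda^{-7l/2}\|\mathcal P_l\partial_ug\|$. So for a fixed negative power $\lambda$ of $\Lambda$,
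$$c^\top C^Fc\ge\lambda\Big|\sum_jc_jb_j\Big|^2. \tag{6}$$
In particular, $\sqrt\lambda\,s_j\le\|\partial_jF\|\le\|\nabla g\|s_j$.

*One step contracts.* Alignment gives
$$\Lambda^{-7/2}|(c_1,\dots,c_k)|\le\Big|\sum_jc_jb_j\Big|+\sqrt m\,\eta|c|.$$
Together with (6), this yields
$$c^\top\operatorname{diag}(C^F_\eta)c\lesssim\sum_{j\le k}c_j^2+\eta^2|c|^2\lesssim c^\top C^F_\eta c.$$
Lemma A.1 therefore applies with $t=\eta$, $\Theta\lesssim1$, $\rho=\Lambda^{-a}/\sqrt\lambda$, $\epsilon=1/3$ and $\theta=\Lambda^{-4}\sqrt{\lambda/(3m)}$, provided $a$ is large enough. By part 3 and (6), the rotated directions satisfy
$$\sum_{k<j\le m}|b_j'|^2\le\Lambda^{-8}\eta^2. \tag{7}$$

*The steps can be chained.* Rotation preserves $S$. By (7), a step lowers $\sum_{j\le k}b_jb_j^\top$ by at most $\Lambda^{-8}I$. There are at most $\Lambda$ steps, so by (4) this matrix stays above $(\Lambda^{-6}-\Lambda^{-7})I\succeq\Lambda^{-7}I$.

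Put $\eta_i=\max(\Lambda^{-4i},\eta_*)$. Suppose a sweep starts with $|B^\top v_j|\le\eta_i$ for all $j>k$, as the first does with $i=0$. Then each of its steps is $\eta_i$-aligned. Every position is offered at least once, so by (7) the sweep ends with the bound $\eta_{i+1}$. Finally, $\Lambda^{-4T}\le1/N$. ∎

*Proof of Theorem 4.2.* Use (2) with $\alpha=1/(2\Lambda)$, so that $\nu\le\Lambda^2N^{-1/2}$. The function $f$ inherits the modulus of $g$, and $\|\partial_{v_j}f\|\le\|\nabla g\|s_j$. Taking $M=e^{q/30}$ shows that $\rho_q\|\nabla g\|\le\Lambda^{-a}$ once $q\ge K\log\Lambda$.

Set $\eta_*=\Lambda^{a+3}27^{mq}N^{-1/2}$. If $\eta_*>1$, the theorem is trivial. Otherwise $\nu\le3^{-mq-1}$, and Lemma A.3 gives (5). Lemma A.4 then gives $\operatorname{dist}\le\sqrt P\,\eta_*$. ∎

### A.5 CART and Theorem 4.3

We will verify (5) for greedy trees. Let $Q=[-\Lambda,\Lambda]^m$. On the event below, all observations lie in the interior of $Q$ for every $V$. We therefore intersect every node with $Q$ when computing its widths $w_j$ and its population quantities. The definition of $G$ is unchanged.

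We have
$$F(\xi)=h\Big(\sum_jb_j\xi_j\Big),\qquad h(z)=\mathbb Eg\big(z+(I-S)^{1/2}Z_0\big).$$
By polynomial growth and Lemma A.2, on $Q$ and for any split along $j$,
$$|\partial_jF|\lesssim s_j,\qquad|\partial_i\partial_jF|\lesssim s_is_j,\qquad|D|\lesssim s_jw_j. \tag{8}$$

**Step 1: executed splits are reliable.** Choose a sufficiently large fixed power $H$ of $\Lambda$. Gaussian tail bounds show that all observations have $|x|<\Lambda$ and $|y|\le H$, with probability at least $1-1/(4\Lambda)$. Also $\mathbb E|y|1_{|y|>H}\le1/N$, and $|F|\le H$ on $Q$.

We use the relative VC inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class with shatter function $\mathcal S$, they imply that with probability at least $1-\alpha$, every set $E$ in the class satisfies
$$\big|\sqrt{P_N(E)}-\sqrt{\Pr(E)}\big|\le\nu_0:=2\sqrt{\frac{\log\mathcal S(2N)+\log(8/\alpha)}N}.$$
Apply this with $\alpha=1/(4\Lambda)$ to intersections of $2m+1$ half-spaces in $(x,y)$. Then $\nu_0\lesssim N^{-1/2}$.

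Set $\bar y_A=0$ when $A$ contains no data. Every box $A\subset Q$ then satisfies
$$\sqrt{\mu(A)}\,|\bar y_A-F_A|\le10H\nu_0. \tag{9}$$
This is trivial if $\sqrt{\mu(A)}\le\nu_0$. Otherwise, the empirical and true probabilities of $A$, $A\cap\{y>t\}$ and $A\cap\{y<-t\}$ differ by at most $3\nu_0\sqrt{\mu(A)}$. Integrating over $t\in[0,H]$ gives $\mu(A)|\bar y_A-F_A|\le9H\nu_0\sqrt{\mu(A)}+1/N$, and (9) follows.

For a split, put $\chi=(\mu(A_l)\mu(A_r)/\mu(A))^{1/2}$. Let $\hat\chi,\hat D$ be the empirical versions of $\chi,D$. CART maximizes $\hat\chi|\hat D|$ and splits when the maximum is at least $\sqrt\tau$.

The weight $\chi$ is bounded by each of $\sqrt{\mu(A_l)}$ and $\sqrt{\mu(A_r)}$, and is 1-Lipschitz in each. So (9) gives, for some $\nu_1\lesssim N^{-1/2}$,
$$\chi|\hat D-D|\le\nu_1,\qquad|\hat\chi\hat D-\chi D|\le\nu_1.$$
The hypothesis on $\tau$ ensures $\sqrt\tau\ge4\nu_1$. Define $\delta(A)=\sup\sqrt{p(1-p)}\,|D|$, the supremum being over all splits of $A$. Then every executed split satisfies
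$$\chi|D|\ge\tfrac12\sqrt\tau,\qquad\sqrt{p(1-p)}\,|D|\ge\tfrac12\delta(A),\qquad|\hat D-D|\le\frac{2\nu_1}{\sqrt\tau}|D|, \tag{10}$$
and every leaf satisfies
$$\mu(A)\delta(A)^2\le4\tau. \tag{11}$$

By (8) and (10), $|G_j|\lesssim s_j$ everywhere. Also $\|\partial_jF\|_{L^4}\le Ks_j$. Hence, for a constant $K_0$,
$$\|G_j-\partial_jF\|_{L^4(\mu)}\le\Lambda^{K_0}s_j. \tag{12}$$

**Step 2: most points are regular.** Fix $\eta$-aligned directions, with $\tau^{1/(k+2)}\le\eta\le1$. For $|u|=1$, $|z|\le m\Lambda$ and $W\in\mathcal W_\Lambda$, let $\psi(t)=\mathbb E\partial_ug(z+tu+W)$. We claim that
$$\operatorname{Leb}\{|t|\le m\Lambda:|\psi(t)|\le\vartheta\}\lesssim\vartheta^{1/r},\qquad0<\vartheta\le1. \tag{13}$$

By Assumption 2, the interval can be cut into $\lesssim1$ pieces, on each of which $|\psi^{(l)}|\ge c$ for one fixed $l<r$ and some $c\gtrsim1$. If $l\ge1$, the sublevel set in that piece has measure at most $K_l(\vartheta/c)^{1/l}$ (Carbery, Christ and Wright, 1999). If $l=0$, it is empty unless $\vartheta\ge c$, in which case (13) is trivial. This proves (13).

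Call $\xi$ **regular** if, for every $j$,
$$|\xi_j|\le\Lambda/2,\qquad\phi(\xi_j)\ge\vartheta,\qquad|\partial_jF(\xi)|\ge\vartheta s_j.$$
For $s_j>0$ we have $\partial_jF=s_j\partial_uh(Z)$, where $u=b_j/s_j$ and $Z=\sum_ib_i\xi_i\sim N(0,S)$. Given the component of $Z$ orthogonal to $u$, the variable $u^\top Z$ is Gaussian with variance at least $\Lambda^{-7}$. By (13), the third condition fails on a subset of $Q$ of measure $\lesssim\vartheta^{1/r}$. The first two fail on a set of measure at most $K(e^{-\Lambda^2/8}+\sqrt\vartheta)$.

We can thus fix $\vartheta$, a negative power of $\Lambda$, so that
$$\mu(\text{irregular points})\le\Lambda^{-4(K_0+a+1)}. \tag{14}$$
The constants $K_0$ and $a$ were fixed before $\vartheta$. Later constants may depend on this choice.

**Step 3: boxes containing a regular point have a useful split.** On an interval $I\subset[-\Lambda,\Lambda]$ of length $w$, the function $\log\phi$ is $\Lambda$-Lipschitz. Each $t\in\bar I$ therefore adjoins a subinterval of length $\min(w/2,1/\Lambda)\gtrsim w$ on which $\phi\ge\phi(t)/3$. Consequently
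$$\mu(I)\gtrsim w\phi(t),\qquad\phi_I\lesssim1/w. \tag{15}$$
Taking $t$ to be the mode, we also get $\phi_I\ge1/(3w)$ on a subinterval $I'$ of length $\gtrsim w$.

Put $d(A)=\max_js_jw_j(A)$. We claim that every box $A\subset Q$ containing a regular point satisfies
$$\delta(A)\gtrsim d(A). \tag{16}$$

Let $j$ attain the maximum, and let $I$, $I'$ and $\bar F$ refer to that side. We first find $t_0\in I'$ with $|\bar F'(t_0)|\gtrsim s_j$. By (8), $\partial_jF$ varies over $A$ by at most $\Lambda^{K_1}s_jd(A)$, for a constant $K_1$. There are two cases.

- If $\Lambda^{K_1}d(A)\le\vartheta/2$, then $\partial_jF$ has constant sign and magnitude at least $\vartheta s_j/2$ on $A$. Any $t_0$ will do.
- Otherwise $d(A)\gtrsim1$, so the interval $s_jI'$ has length $\gtrsim1$. We have $\bar F'(t)=s_j\psi(s_jt)$ for a function $\psi$ as in Step 2, with $u=b_j/s_j$, $z=0$ and $W=(I-S)^{1/2}Z_0+\sum_{i\ne j}b_iU_i$. Now (13) supplies $t_0$.

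Since $|\bar F''|\lesssim s_j$ and $w_j\le2\Lambda$, the bound $|\bar F'|\gtrsim s_j$ extends to a subinterval of $I'$ of length $\gtrsim w_j$. On the first or last third of that subinterval, say $(t_1,t_2)$, the function $\bar F-F_A$ has constant sign and magnitude $\gtrsim d(A)$.

Let $\Psi(t)=\int_{s\le t}(\bar F-F_A)\phi_I$. For the split at $t$, we have $|\Psi(t)|=p(1-p)|D|\le\delta(A)$. Hence $2\delta(A)\ge|\Psi(t_2)-\Psi(t_1)|\gtrsim d(A)$, proving (16).

**Step 4: the shape of a leaf.** Let $\xi$ be regular, let $A^*$ be its leaf, and put $d=d(A^*)$. If an ancestor $A$ is split along $j$, then (16), (10) and (8) give
$$d(A)\lesssim\sqrt{p(1-p)}\,s_jw_j(A)\le\sqrt{p(1-p)}\,d(A).$$
Thus $p(1-p)\gtrsim1$ and $s_jw_j(A)\gtrsim d(A)$. By the density bound in (15), both children have width $\gtrsim w_j(A)$.

Apply this only to the *last* ancestor $A^j$ split along $j$, so that no losses accumulate along the path. We obtain
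$$d\le d(A^j)\lesssim s_jw_j(A^*)\le d. \tag{17}$$
If $j$ is never split on the path, then $w_j(A^*)=2\Lambda$ and $s_j\le d$. In both cases $w_j(A^*)\gtrsim\min(1,d/s_j)$.

By (15) and regularity, $\mu(A^*)\gtrsim\prod_j\min(1,d/s_j)$. Combining this with (11) and (16) gives
$$d^2\prod_{j\le m}\min(1,d/s_j)\lesssim\tau.$$
The first $k$ factors are at least $\eta\min(1,d/\eta)$, and the others are at least $\min(1,d/\eta)$. Therefore $(d/\eta)^2\min(1,d/\eta)^m\lesssim\tau/\eta^{k+2}\le1$, which implies
$$d\lesssim\eta\big(\tau/\eta^{k+2}\big)^{1/(m+2)}. \tag{18}$$

**Step 5: errors at a regular point.** We show that
$$|G_j(\xi)-\partial_jF(\xi)|\lesssim d+s_j(N\tau)^{-1/2},\qquad|\bar y_{A^*}-F(\xi)|\lesssim d+N^{-1/2}. \tag{19}$$
For the first bound there are three cases.

- If $j$ is never split, then $G_j=0$ and $|\partial_jF(\xi)|\lesssim s_j\le d$.
- If the $j$th side of $A^j$ was unbounded before intersecting with $Q$, then $G_j=0$ and $w_j(A^j)\ge\Lambda/2$. By (17), $|\partial_jF(\xi)|\lesssim s_j\lesssim d$.
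- Otherwise $G_j=2\hat D/w$ with $w=w_j(A^j)$. By Lemma A.2, $D/\ell$ is an average of $\partial_jF$ over $A^j$, so (8) and (17) give $|D/\ell-\partial_jF(\xi)|\lesssim d$. The same lemma gives $|2D/w-D/\ell|\lesssim s_jw\lesssim d$. Finally, $|\hat D-D|/w\lesssim s_j(N\tau)^{-1/2}$ by (10).

For the second bound, $|F_{A^*}-F(\xi)|\lesssim d$ by (8). If $A^*$ is the root, (9) finishes the proof. Otherwise its parent is some $A^j$, and (10), (8) and (17) give
$$\sqrt\tau\le2\chi|D|\lesssim\sqrt{\mu(A^*)}\,d.$$
Then (9) gives $|\bar y_{A^*}-F_{A^*}|\lesssim d(N\tau)^{-1/2}\le d$.

**Step 6: conclusion.** By (12), (14) and Hölder's inequality, the irregular points contribute at most $\Lambda^{-a-1}s_j$ to $\|G_j-\partial_jF\|$. With (18) and (19), this gives
$$\|G_j-\partial_jF\|\le\Lambda^{-a-1}s_j+\Lambda^K\Big[\eta\big(\tau/\eta^{k+2}\big)^{1/(m+2)}+s_j(N\tau)^{-1/2}\Big].$$
So for a large enough constant $K_2$, condition (5) holds whenever $N\tau\ge\Lambda^{K_2}$ and $\eta\ge\eta_*:=\Lambda^{K_2}\tau^{1/(k+2)}$.

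If $\eta_*>1$, the theorem is trivial, since all three errors are $\lesssim1$ on $\{|x|\le\Lambda\}$. Otherwise Lemma A.4 applies and gives $\operatorname{dist}\le\sqrt P\,\eta_*$. The final tree is fit to $\eta_*$-aligned directions, so (19) holds for it with $d\lesssim\eta_*$.

It remains to pass from $F$ to $f$. The matrices $B-VV^\top B$ and $(I-S)^{1/2}$ have operator norm at most $\sqrt P\,\eta_*$. Moreover,
$$F(V^\top x)=h(B^\top VV^\top x),\qquad V\nabla F(V^\top x)=VV^\top B\,\nabla h(B^\top VV^\top x).$$
Polynomial growth of the first two derivatives of $g$ now gives, for $|x|\le\Lambda$,
$$|F(V^\top x)-f(x)|+|V\nabla F(V^\top x)-\nabla f(x)|\lesssim\eta_*.$$
The points for which $|x|>\Lambda$ or $V^\top x$ is irregular have measure at most $1/\Lambda$. The events of Step 1 and (4) hold together with probability at least $1-1/\Lambda$. This proves Theorem 4.3. ∎

### A.6 The Propositions of Section 5

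*Proof of Proposition 5.1.* Give the polynomials of degree at most $r$ a rotation-invariant inner product in which different homogeneous degrees are orthogonal. It suffices to treat $g_1$ in a fixed ball. Let
$$\Phi=\big(\mathbb E\,\partial_u^l(g_0+g_1)(z+W)\big)_{l=1}^r.$$

The triple $(u,z,W)$ is described by at most $n_0=(k+2)(k+m)$ real parameters, each bounded by $R$. Write a Gaussian conditioned on $[c,c+w]$ as $c+wU$ with $U\in[0,1]$. The log-density of $U$ is $KR$-Lipschitz in $(c,w)$. It follows that $\Phi$ is $R^{K_3}$-Lipschitz in the parameters, for a constant $K_3$, uniformly over the ball.

Fix the parameters. Adding $\sum_{l=1}^rc_l(u^\top z)^l/l!$ to the polynomial $g_1(z)$ changes $\Phi$ by a unit triangular linear function of $(c_l)$. By Fubini's theorem, the set of $g_1$ in the ball with $\max_l|\Phi_l|\le2\varepsilon$ has volume at most $K\varepsilon^r$.

Take a net of mesh $\varepsilon R^{-K_3}$ in the parameter set. A union bound shows that the set of $g_1$ for which $\max_l|\Phi_l|\le\varepsilon$ at some parameter has volume at most
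$$KR^{(K_3+1)n_0}\varepsilon^{r-n_0}.$$
For $\varepsilon=R^{-(K_3+1)n_0-1}$ this is at most $K/R$. By Borel–Cantelli, almost every $g_1$ satisfies the required bound for all large dyadic $R$. The parameter sets increase with $R$, so enlarging $r'$ gives the bound for all $R\ge2$. ∎

*Proof of Proposition 5.2.* A density bounded by $c$ has variance at least $1/(12c^2)$. Hence a standard Gaussian conditioned on an interval $I$ has variance at least $\mu(I)^2/2$. By the arithmetic–geometric mean inequality, $\operatorname{Var}(f\mid A)\ge\mu(A)^{2/P}/2$ for every box $A$.

The conditional law of $f$ is log-concave, so its density is at most the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). Summing over the boxes and using Hölder's inequality,
$$\mu\{|\hat f-f|\le t\}\le2\sqrt2\,t\sum_A\mu(A)^{1-1/P}\le3tn^{1/P}.\qquad∎$$
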